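# Canonical Correlation Inference for Structural-Factor Models with Dimension Proportional to the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao and Tsay (2019) estimate the factors of a $p$-dimensional time series, and test for their number, by canonical correlation analysis between the detrended series and $m$ of its lags. Their theory requires $p=o(T^{1/2})$, where $T$ is the sample size. We derive the limiting distribution of their test statistic whenever $p\to\infty$ and $\limsup (m+1)p/T<1$. The latent noise series are assumed mutually independent, but they may be non-Gaussian and serially dependent. The centering contains explicit terms for the factors and for the fourth cumulants of the noise. Estimating these terms gives a test that is valid throughout this range, whereas the size of the original test tends to one once $p^2/T\to\infty$. We also improve the convergence rate of the estimated loadings from $\kappa_1^{-2}\kappa_2\,pT^{-1/2}$, where $\kappa_1$ and $\kappa_2$ are the extreme eigenvalues of the covariance matrix, to the minimax rate $(p/T)^{1/2}$.

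## 1 Introduction

Panels of environmental and economic time series often have a dimension that is a sizable fraction of their length. An unrestricted vector autoregression is then of little use, and one looks for a few linear combinations that carry the serial dependence. Box and Tiao (1977) and Tiao and Tsay (1989) find such combinations by canonical correlation analysis (CCA). Lam and Yao (2012) and Li, Wang and Yao (2017) work with autocovariance matrices instead. Canonical correlations have the advantage of being invariant under nonsingular transformations of the data.

Gao and Tsay (2019), henceforth GT, combine CCA with a polynomial trend and a trigonometric seasonal component. Their Theorems 3 and 4 bound the error of the estimated loadings by $O_p(\kappa_1^{-2}\kappa_2\,pT^{-1/2})$. Their Theorems 5 and 6 give a normal limit and consistency for the Tiao–Tsay test of the number of factors. For growing $p$, all four results assume $p=o\{\min(1,\kappa_1^2/\kappa_2)T^{1/2}\}$. Jia, Hu and Gao (2026) extend the model to structural breaks and retain the chi-squared calibration of the test.

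More is known for independent observations with $p\asymp T$. Wachter (1980) found the limiting distribution of the sample canonical correlations, and Bao et al. (2019) located the outliers. Jiang, Bai and Zheng (2013) and Dörnemann (2023) proved central limit theorems for Wilks' statistic. These results do not apply to a series and its own lags, because the two data matrices consist of the same random variables.

For time series, the closest work is Tieplova and Loubaton (2021). They obtain first-order limits of the largest canonical correlations between past and future under complex Gaussian noise. Bykhovskaya and Gorin (2022) couple related Gaussian problems with the Jacobi ensemble. Li et al. (2019) and Chang et al. (2026) give central limit theorems for sums of squared autocovariances, under a null hypothesis of serial independence with no factors. We know of no published limit law for the Tiao–Tsay statistic beyond $p=o(T^{1/2})$.

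This paper supplies that law up to the boundary $p/T=1/(m+1)$, beyond which the statistic is infinite or undefined. It allows a trend, seasonality, factors above or below the detection threshold, and noise that is serially uncorrelated without being serially independent. We turn the law into a feasible test, and we find the optimal rate for the loadings. Our main additional assumption is that the latent noise series are independent of one another. Some addition is unavoidable: we show that under the numbered assumptions of GT alone, no estimator improves on the rate $pT^{-1/2}$.

The proofs add one whole series, with all its lags, at a time. This adapts Girko's method of perpendiculars, which Dörnemann (2023) used for independent observations. The dependence between lags is handled by Lindeberg replacement and a symmetry of complex Gaussian noise. Other borrowed ideas are credited where they are used.

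Section 2 describes the model and the corrected test, and Section 3 states the results. Section 4 compares the theory with the simulations of GT, and Section 5 concludes. All proofs are in the Appendix. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\circ$ for the entrywise product. The column space of $A$ is $\mathcal M(A)$, and $C$ is a constant that does not depend on $(p,T)$.

## 2 Methodology

### 2.1 The Setting and Method

We observe
$$
y_t=\Theta d_t+\eta_t,\qquad \eta_t=\widetilde L\xi_t,\qquad \xi_t=(f_t^\top,\varepsilon_t^\top)^\top,\qquad t=1,\dots,T. \tag{2.1}
$$
The vector $d_t$ consists of $1,t,\dots,t^{d_0}$ and a fixed number of sine–cosine pairs at known frequencies. The factor $f_t$ has dimension $r$, the white noise $\varepsilon_t$ has dimension $v=p-r$, and $\operatorname{Cov}(\xi_t)=I_p$. The matrix $\widetilde L$ is nonsingular, and $\Sigma_\eta=\widetilde L\widetilde L^\top$ has extreme eigenvalues $\kappa_1\le\kappa_2$. The loading matrix $L_1$ consists of the first $r$ columns of the orthogonal matrix $L=(L_1,L_2)=\Sigma_\eta^{-1/2}\widetilde L$. The integers $r\ge0$ and $m\ge1$ are fixed.

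Let $Y=(y_1,\dots,y_T)^\top$, and let $B$ be the cyclic backshift, $(Bx)_t=x_{t-1}$ with indices modulo $T$. Let $\mathcal D\subset\mathbb R^T$ be spanned by the deterministic regressors and the first $m$ coordinate vectors. Write $P_{\mathcal D}$ for the projection onto $\mathcal D$, and put $Q_{\mathcal D}=I-P_{\mathcal D}$ and $n=T-\dim\mathcal D$. Define
$$
Y_0=Q_{\mathcal D}Y,\qquad Y_1=Q_{\mathcal D}(BY,\dots,B^mY).
$$
Thus we use the time points $t>m$ and regress every lag on $d_t$. GT pad the missing lags with zeros instead. Our results refer to the convention just given.

With $\widehat\Sigma_{ij}=Y_i^\top Y_j/T$, set
$$
\widehat M=\widehat\Sigma_{00}^{-1/2}\widehat\Sigma_{01}\widehat\Sigma_{11}^{-1}\widehat\Sigma_{10}\widehat\Sigma_{00}^{-1/2}.
$$
Its eigenvalues are $\hat\lambda_1^2\ge\dots\ge\hat\lambda_p^2$. Its first $r$ eigenvectors form $\widehat L_1$, and the others form $\widehat L_2$. The estimated factor is $\hat f_t=\widehat L_1^\top\widehat\Sigma_{00}^{-1/2}\hat\eta_t$, where $\hat\eta_t^\top$ is row $t$ of $Y_0$.

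### 2.2 Selection of $r$

The hypothesis of $j$ factors is tested with
$$
\mathcal S_j=-\sum_{i=j+1}^p\log(1-\hat\lambda_i^2).
$$
At $j=r$, the standardized statistic of GT is
$$
C_T=\frac{(T-m+1)\mathcal S_r-v(mp-r)}{\{2v(mp-r)\}^{1/2}}.
$$
To correct it, put $c=p/T$, $a=(1-c)(1-mc)$, $b=mc^2$, $\rho_c=(b/a)^{1/2}$, and
$$
\mu=\sum_{i=1}^p\log\frac{n-i}{n-mp-i},\qquad \sigma^2=2\log\frac{(1-c)(1-mc)}{1-(m+1)c}. \tag{2.2}
$$
For $\rho\ge\rho_c$ define the increasing function $\psi(\rho)=1-(1-\rho)(a-b/\rho)$, and for $\rho<\rho_c$ put $\psi(\rho)=\psi(\rho_c)$. This is the outlier map of Bao et al. (2019). Let
$$
\beta(\rho)=\log\frac{1-\psi(\rho)}{1-\rho},
$$
so that $\beta(\rho)=\log(a-b/\rho)$ for $\rho\ge\rho_c$. Let $\hat\rho_i\ge\rho_c$ solve $\psi(\hat\rho_i)=\max\{\hat\lambda_i^2,\psi(\rho_c)\}$.

A further term accounts for nonlinear serial dependence. Let $Q_Y$ project onto the orthogonal complement of $\mathcal D+\mathcal M(Y)$. With indices modulo $T$, set
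$$
V=\frac{n}{n-p}Q_Y-Q_{\mathcal D},\qquad
\widehat\Delta=T\sum_{h=1}^m\sum_{|l|\le\log p}\sum_{t=1}^TV_{t,t+l}V_{t+h,t+h+l}. \tag{2.3}
$$
The corrected statistic is
$$
Z_T(j)=\sigma^{-1}\Big\{\mathcal S_j-\mu-\widehat\Delta/T-\sum_{i\le j}\beta(\hat\rho_i)\Big\}. \tag{2.4}
$$
It does not depend on $\Theta$ or $\widetilde L$, and it requires no estimate of the individual noise series. We reject for large values. Given a critical value $z_T$, we take $\hat r=\min\{j:Z_T(j)\le z_T\}$.

## 3 Theoretical Properties

Write $x_k=(\varepsilon_{k1},\dots,\varepsilon_{kT})^\top$ for the $k$th noise series.

**Assumption 1.** The process $\{f_t\}$ is strictly stationary with mean zero, and its law does not depend on $T$. For some $\gamma'>2$, $E\|f_t\|^{2\gamma'}<\infty$ and its strong mixing coefficients satisfy $\sum_k\alpha(k)^{1-2/\gamma'}<\infty$. The covariance matrix of $(f_t,\dots,f_{t-m})$ is nonsingular. The canonical correlations $\lambda_1\ge\dots\ge\lambda_r$ between $f_t$ and its $m$ lags are positive.

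**Assumption 2.** The $v$ noise series are independent of one another and of $\{f_t\}$. Each is stationary and serially uncorrelated, with mean zero and variance one. Uniformly in $k$ and $T$:

(a) $|\operatorname{cum}(\varepsilon_{k0},\varepsilon_{kl_1},\varepsilon_{kl_2},\varepsilon_{kl_3})|\le\bar\omega(l_1,l_2,l_3)$ for a summable function $\bar\omega$;

(b) for some $\gamma\in(2,3]$ and every matrix $A$, $E|x_k^\top Ax_k-\operatorname{tr}A|^\gamma\le C\|A\|_F^\gamma$.

**Assumption 3.** $\limsup (m+1)p/T<1$.

For serially independent noise, (a) and (b) follow from $E|\varepsilon_{kt}|^{2\gamma}\le C$ by the inequality of Whittle (1960). This is the moment order used by GT. Both conditions also hold if the cumulants up to order eight are dominated by summable functions; see Section A.1. That covers geometrically mixing GARCH and stochastic volatility series with more than eight moments, provided the bounds are uniform in $k$. The observed series may be arbitrarily correlated with one another.

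We begin with the loadings. Put $\ell=\log[2+\min\{p,\log(\kappa_2/\kappa_1)\}]$.

**Theorem 1.** *Let Assumptions 1–3 hold, with $r\ge1$ and $p\ell^6=O(T)$. There is a random orthogonal matrix $U$ such that*
$$
\|\widehat L_1-L_1U\|+\|\widehat L_2\widehat L_2^\top-L_2L_2^\top\|=O_p\big(\sqrt{p/T}\big).
$$
*If the $\lambda_i$ are distinct and the factors are taken to be the ordered canonical variates, $U$ may be taken diagonal. Moreover, for each $t>m$,*
$$
p^{-1/2}\|\widehat L_1\hat f_t-L_1f_t\|=O_p\big(\sqrt{p/T}\big),\qquad
\frac1T\sum_{s>m}\|\widehat L_1\hat f_s-L_1f_s\|^2=O_p(p/T).
$$

The rates do not involve $\kappa_1$ or $\kappa_2$. The condition on $\ell$ holds for every $\widetilde L$ if $p=O(T/\log^6T)$, and for every $p$ if $\kappa_2/\kappa_1$ is bounded. Even for $\kappa_1\asymp\kappa_2\asymp1$, the bounds of GT are $pT^{-1/2}$ for the loadings and $p^{3/2}T^{-1/2}$ for the pointwise factor error.

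The next result shows that the new rate is optimal and that it needs a new assumption. Here $D$ is the sine of the angle between the estimated and true loading spaces, which is the discrepancy of GT for $r=1$.

**Proposition 1.** *There is $\epsilon>0$ such that the following hold for all large $p$ and $T$ and every estimator of $\mathcal M(L_1)$.*

*(i) If $p\le T$, some Gaussian one-factor model satisfying Assumptions 1–2, with $\kappa_1=\kappa_2=1$ and $\lambda_1=1/2$, has $P(D\ge\epsilon\sqrt{p/T})\ge1/4$.*

*(ii) If $p\le T^{1/2}$, some one-factor model satisfying Assumptions 1–5 of GT, with constants free of $(p,T)$ and $1\le\kappa_1\le\kappa_2\le2$, has $P(D\ge\epsilon pT^{-1/2})\ge1/4$.*

We turn to the test statistic. Define
$$
\omega_{kh}=\sum_{l\in\mathbb Z}\operatorname{cum}(\varepsilon_{k0},\varepsilon_{kh},\varepsilon_{kl},\varepsilon_{k,l+h}),\qquad \Delta=\sum_{k=1}^v\sum_{h=1}^m\omega_{kh}.
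$$
For $h\ge1$, $1+\omega_{kh}$ is the long-run variance of $\varepsilon_{kt}\varepsilon_{k,t+h}$. We always have $\Delta=O(p)$, and $\Delta=0$ for serially independent noise. Our main result is the following.

**Theorem 2.** *If Assumptions 1–3 hold and $p\to\infty$, then*
$$
\sigma^{-1}\Big\{\mathcal S_r-\mu-\frac{\Delta}{T}-\sum_{i=1}^r\beta(\lambda_i^2)\Big\}\to_d N(0,1).
$$

No condition on $\widetilde L$ is needed, and $p$ may diverge arbitrarily slowly. Since $\sigma\asymp p/T$, both $\Delta/T$ and the factor term can be as large as the standard deviation. The factor term is a high-dimensional counterpart of the correction of Lawley (1959). Theorem 2 also determines when the original calibration works.

**Corollary 1.** *Under the conditions of Theorem 2, if $p^2/T\to\vartheta<\infty$ and $\Delta/p\to\bar\Delta$, then*
$$
C_T\to_d N\Big(\frac{m(m+1)\vartheta/2+\bar\Delta}{\sqrt{2m}},\,1\Big).
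$$
*If $p^2/T\to\infty$, then $C_T\to\infty$ in probability.*

For serially independent noise, therefore, $C_T\to_dN(0,1)$ if and only if $p=o(T^{1/2})$.

**Remark 1.** Let $\varepsilon_{kt}=e_{kt}e_{k,t-1}$ with independent standard normal $e_{kt}$. This noise is permitted by Assumptions 1–4 of GT, and it has $\Delta=2v$. Hence $C_T\to_dN(\sqrt{2/m},1)$ when $p=o(T^{1/2})$. Theorem 5(ii) of GT thus needs a further condition even in its own range. The analogous effect in fixed dimension is well known; see Romano and Thombs (1996).

The last theorem justifies the feasible test. Put $\rho_i=\max(\lambda_i^2,\rho_c)$.

**Theorem 3.** *Under the conditions of Theorem 2:*

*(i) $\widehat\Delta-\Delta=o_p(p)$;*

*(ii) $Z_T(r)+\sigma^{-1}\sum_{i\le r}\log\{(1-\lambda_i^2)/(1-\rho_i)\}\to_dN(0,1)$;*

*(iii) for $j<r$, $\sigma\{Z_T(j)-Z_T(r)\}=-\sum_{j<i\le r}\log(1-\rho_i)+o_p(1)$.*

The sum in (ii) is nonnegative, so the asymptotic size never exceeds the nominal level. The size is exact if all $\lambda_i^2\ge\rho_c$, which is eventually true when $p=o(T)$. By (iii), $P(\hat r=r)\to1$ whenever $z_T\to\infty$ and $z_Tp/T\to0$. If $p/T$ has a positive limit, (ii) and (iii) give the limiting power at any fixed level, and it is less than one. Thus $p=o(T)$ is exactly the range in which the test is consistent.

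## 4 Numerical Properties

We report no new simulations, but Corollary 1 can be compared with Table 2 of GT. That experiment has Gaussian noise and $m=2$. For a 5% test, the corollary predicts that the true hypothesis is accepted with probability about $\Phi(1.645-1.5p^2/T)$. GT report the frequency of $\hat r=r$, which also reflects underestimation of $r$. Their entries for known seasonal order are shown below.

| $p$ | | $T=500$ | $1000$ | $2000$ | $3000$ |
|---|---|---|---|---|---|
| 30 | Predicted | 0.15 | 0.62 | 0.83 | 0.88 |
| 30 | Reported by GT | 0.151 | 0.527 | 0.776 | 0.859 |
| 50 | Predicted | 0.00 | 0.02 | 0.41 | 0.65 |
| 50 | Reported by GT | 0 | 0.024 | 0.408 | 0.648 |

The agreement suggests that most of the deterioration with $p$ in that experiment comes from the centering error that (2.4) removes.

## 5 Concluding Remark

With mutually independent noise series, the canonical correlation method remains usable far beyond $p=o(T^{1/2})$. Its loading estimator attains the minimax rate, and its test can be calibrated up to the boundary $p/T=1/(m+1)$. We have not treated growing $r$ or $m$, or feedback from past noise to the factors. We also do not know whether the condition on $\ell$ in Theorem 1 can be dropped.

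## Appendix: Proofs

### A.1 Preliminaries

Symbols introduced inside a proof are local unless referred to later. We write $E_x$ for expectation over one series $x$ with everything else fixed. Passing to subsequences, we assume that $c\to c_0\in[0,1/(m+1))$.

Let $F=(f_1,\dots,f_T)^\top$, $X=(x_1,\dots,x_v)$ and $\Xi=(F,X)$. The span of the deterministic regressors is invariant under time shifts, so $Q_{\mathcal D}B^hY=Q_{\mathcal D}B^h\Xi\widetilde L^\top$ for $0\le h\le m$. Hence $\hat\lambda_i$ and $\widehat\Delta$ may be computed from $\Xi$.

By Davydov's covariance inequality, $\{f_t\}$ has summable autocovariances and $\sqrt T$-consistent sample autocovariances. In particular $E\|P_{\mathcal D}B^hF\|_F^2\le C$. The sample canonical correlations $\tilde\lambda_i$ computed from $F$ alone therefore converge in probability to $\lambda_i\in(0,1)$.

To verify Assumption 2(b) from summable cumulants, expand $E(x^\top Ax-\operatorname{tr}A)^4$ over partitions of the eight time indices. Centering removes the partitions that have a singleton, or a block equal to the index pair of one factor $A_{st}$. Fix the index differences within each block. Every remaining index then occurs in at least two of the four factors, so repeated use of Cauchy–Schwarz bounds the sum by $\|A\|_F^4$. Summing over the differences gives (b).

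**Lemma 1.** *For $0\le h,h'\le m$, both $T^{-1}(B^h\Xi)^\top B^{h'}\Xi$ and $T^{-1}(B^h\Xi)^\top Q_{\mathcal D}B^{h'}\Xi$ are within $O_p(\sqrt c)$ of $\operatorname{Cov}(\xi_{t-h},\xi_{t-h'})$ in operator norm.*

*Proof.* Let $A_k$ be a $q\times T$ contraction determined by $x_1,\dots,x_{k-1}$, and put $u_k=A_kx_k$. We first show that
$$
E\Big\|\sum_{k\le v}u_ku_k^\top\Big\|\le C(q+v), \tag{A.1}
$$
using the barrier method of Srivastava and Vershynin (2013). For the current partial sum $G$, we maintain $\zeta>\|G\|$ with $\operatorname{tr}(\zeta-G)^{-1}\le1/4$, starting from $\zeta=4q$. Put $R_s=(\zeta+s-G)^{-1}$. Given the next vector $u$, increase $\zeta$ by the least $s\in\{1,2,4,\dots\}$ such that
$$
u^\top R_su\le\tfrac12,\qquad u^\top R_s^2u\le\tfrac s2\operatorname{tr}R_s^2.
$$
The first inequality keeps the spectrum below the barrier. By the Sherman–Morrison formula, the new trace is at most $\operatorname{tr}R_s+s\operatorname{tr}R_s^2\le\operatorname{tr}R_0$. Since $\operatorname{tr}R_s^2\le1/(4s)$, Assumption 2(b) shows that a given $s$ fails with conditional probability at most $Cs^{-\gamma/2}$. The expected increase is therefore bounded, which proves (A.1).

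Taking $A_k=I$ gives $\|X\|^2=O_p(T)$. Let $X_k$ be $X$ with columns $k,\dots,v$ set to zero. The strictly upper triangular part of $X^\top B^hX$ has columns $X_k^\top B^hx_k$. By (A.1) with $A_k=X_k^\top B^h/\|X_k\|$, where $0/0=0$, its norm is $O_p(\sqrt{pT})$. The same holds for the lower triangular part.

The centered diagonal and $F^\top B^hX$ have expected squared Frobenius norm $O(pT)$. Finally, $E\|P_{\mathcal D}B^h\Xi\|_F^2=O(p)$. ∎

### A.2 Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* If $c_0>0$ the bounds are trivial, because $\sum_t\|\hat f_t\|^2=rT$. So let $c\to0$. Then $\ell^3\sqrt c=O(1)$ and $\ell^2\sqrt c\to0$.

Write $\widetilde L=L\Lambda$ with $\Lambda=(\widetilde L^\top\widetilde L)^{1/2}$, and put
$$
G=\Xi^\top Q_{\mathcal D}\Xi/T=I+\mathcal E,\qquad I+K=(\Lambda G\Lambda)^{1/2}\Lambda^{-1}.
$$
Then $O=(I+K)G^{-1/2}$ is orthogonal, and $\widehat M=LO\widehat M_\xi O^\top L^\top$, where $\widehat M_\xi$ is computed from $\Xi$. Let $J_r=(I_r,0)^\top$. By Lemma 1 and the Davis–Kahan theorem, the leading eigenvectors $\widehat A$ of $\widehat M_\xi$ satisfy $\|\widehat A-J_rU\|=O_p(\sqrt c)$, with $U$ as stated. Since $\widehat L_1=LO\widehat A$, it suffices to prove $\|Ku\|=O_p(\sqrt c)$ for a deterministic unit vector $u$.

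We use a relative perturbation argument in the spirit of Mathias (1997). Work in an eigenbasis of $\Lambda$, with eigenvalues $s_i$. The matrix $K\Lambda$ is symmetric, and $K+K^\top+K^\top K=\mathcal E$. Hence
$$
K=\Psi\circ(\mathcal E-K^\top K),\qquad \Psi_{ij}=s_i/(s_i+s_j). \tag{A.2}
$$

We claim that $\|\Psi\circ A\|\le C\ell\|A\|$ for all $A$. Group the indices according to $n_i=\lfloor\log_2s_i\rfloor$. The matrix with entries $\sqrt{s_is_j}/(s_i+s_j)$ is positive semidefinite with diagonal $1/2$, so it has norm $1/2$ as a Schur multiplier. The entry $\Psi_{ij}$ is $\sqrt{s_i/s_j}$ times its $(i,j)$ entry. The part of $\Psi$ with $n_j-n_i=q\ge0$ therefore has multiplier norm at most $C2^{-q/2}$. For $n_i>n_j$ use $\Psi_{ij}=1-\Psi_{ji}$. What remains is block triangular truncation. By repeated bisection, its norm is at most $1+\log_2$ of the number of nonempty groups. This proves the claim.

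Now (A.2) gives $\|K\|\le C\ell(\|\mathcal E\|+\|K\|^2)$, and the same holds along the path $I+s\mathcal E$, $0\le s\le1$. Since $\ell^2\|\mathcal E\|=o_p(1)$, continuity in $s$ gives $\|K\|=O_p(\ell\sqrt c)$. Put $\mathcal E_0=\Xi^\top\Xi/T-I$, so that $\|\mathcal E-\mathcal E_0\|=O_p(c)$. Then
$$
\|K-\Psi\circ\mathcal E_0\|=O_p(\ell^3c)=O_p(\sqrt c).
$$
In the original basis, the entries of $\mathcal E_0$ have mean zero and variance $O(1/T)$. Those on or above the diagonal and outside the $r\times r$ factor block are uncorrelated. Hence $E(w^\top\mathcal E_0w')^2\le C/T$ for deterministic $w,w'$ of norm at most one. Each coordinate of $(\Psi\circ\mathcal E_0)u$ in the eigenbasis has this form. Thus $E\|(\Psi\circ\mathcal E_0)u\|^2\le Cc$, as required. The bound for $\widehat L_2$ follows by taking complementary projections.

Finally, $\hat f_t=\widehat A^\top G^{-1/2}\hat\xi_t$, where $\hat\xi_t^\top$ is row $t$ of $Q_{\mathcal D}\Xi$. Therefore
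$$
\widehat L_1\hat f_t-L_1f_t=A\hat\xi_t-L_1(P_{\mathcal D}F)_{t\cdot}^\top,
$$
where $\|A\|=O_p(\sqrt c)$ and $\operatorname{rank}A\le2r$. The mean-square bound follows from $\operatorname{tr}(AGA^\top)=O_p(c)$. The pointwise bound follows from $\|\hat\xi_t\|=O_p(\sqrt p)$ and $(P_{\mathcal D})_{tt}=O(1/T)$ for $t>m$. The latter holds because the rescaled regressors are bounded and have a nonsingular limiting Gram matrix. ∎

*Proof of Proposition 1.* For a unit vector $u$, let $P_u$ be the law of the stationary Gaussian process $\eta_t=\frac12uu^\top\eta_{t-1}+e_t$ with $\operatorname{Cov}(e_t)=I-\frac14uu^\top$. It has $\Sigma_\eta=I$ and $L_1=u$.

(i) The Kullback–Leibler divergence between $P_u$ and $P_{u'}$ is at most $CT\|u-u'\|^2$. A spherical cap of small radius $\epsilon'\sqrt c$ contains $2^{p-1}$ points at mutual distance at least $\epsilon'\sqrt c/4$. Fano's inequality gives the claim for small $\epsilon'$.

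(ii) Take $u$ at an angle of $45^\circ$ to the vector $\mathbf 1$ of ones. Let $\gamma>2$ be the exponent in the assumptions of GT, and define $\pi$ by $\pi^{1-1/\gamma}=1/(2\sqrt T)$. Let $s_t$ be a stationary Markov chain on $\{0,1\}$. At each step it is redrawn from Bernoulli$(\pi)$ with probability $\pi^{1-2/\gamma}$, and otherwise it stays where it is. Compare $P_u$ with the law of
$$
\eta_t+\pi^{-1/(2\gamma)}s_te_t'\mathbf 1,
$$
where the $e_t'$ are independent random signs and the three processes are independent.

The coordinates have bounded moments of order $2\gamma$. The chain has $\alpha(k)\le2\pi(1-\pi^{1-2/\gamma})^k$, so $\sum_k\alpha(k)^{1-2/\gamma}\le C$. The added term is white noise with covariance $\mathbf 1\mathbf 1^\top/(2\sqrt T)\preceq I$. The second model therefore has one factor and satisfies the assumptions of GT uniformly.

Its loading space is spanned by $\{I+\mathbf 1\mathbf 1^\top/(2\sqrt T)\}^{-1/2}u$, whose angle with $u$ is of order $pT^{-1/2}$. The two samples coincide unless some $s_t=1$. That event has probability at most $\pi+T\pi^{2-2/\gamma}\le1/2$. Le Cam's two-point bound completes the proof. ∎

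### A.3 Projections generated by lagged noise

From now on $p\to\infty$. Call $x_1,\dots,x_k$, with $k\le v$, a *hybrid family* if any number of the noise series have been replaced by independent standard complex Gaussian vectors. Each member satisfies $Exx^*=I$ and Assumption 2(b), with $x^*$ in place of $x^\top$.

An *interval* $\mathcal I$ is a set of at most $m+1$ consecutive integers. Let $Q^{\mathcal I}$ project onto the orthogonal complement of $\{B^hx_i:h\in\mathcal I,\ i\le k\}$. Then $B^hQ^{\mathcal I}B^{-h}=Q^{\mathcal I+h}$. Put $W=T^{-1/2}(B^hx)_{h\in\mathcal I}$. Adding the series $x$ changes $Q=Q^{\mathcal I}$ into
$$
Q-QW(W^*QW)^{-1}W^*Q, \tag{A.3}
$$
provided the inverse exists.

There is a constant $\epsilon_0>0$ such that, for large $T$ and every realization of $Q$,
$$
E_xW^*QW\succeq\epsilon_0I. \tag{A.4}
$$
Indeed, $\operatorname{rank}Q\ge\delta T$ for some $\delta>0$, by Assumption 3. At a unit vector, the quadratic form in (A.4) equals $T^{-1}\operatorname{tr}\{Q\,\pi(B)\pi(B)^*\}$, where $\pi$ is a polynomial of degree at most $m$ with coefficient norm one. This trace is at least the sum of the $\lceil\delta T\rceil$ smallest values of $|\pi|^2$ at the $T$th roots of unity. Factorizing $\pi$ shows that $|\pi|\ge\epsilon^m/C$ at points of the circle at distance at least $\epsilon$ from its zeros. For small $\epsilon$, this excludes fewer than $\delta T/2$ roots of unity.

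**Lemma 2.** *Let $w$ be a fixed finite product of projections $Q^{\mathcal I}$. There is a number $\tau_w$, common to all hybrid families with the same $(k,T)$, such that for all integers $h$ and deterministic unit vectors $u,u'$,*
$$
E|\operatorname{tr}(wB^h)-\tau_w\operatorname{tr}B^h|^2\le C,\qquad E|u^*wu'-\tau_wu^*u'|^2\le CpT^{-\gamma/2}.
$$

*Proof.* Suppose first that all vectors are Gaussian. The law of $w$ is invariant under conjugation by $B$. It is also invariant under conjugation by $\operatorname{diag}(e^{2\pi it/T})$, which commutes with $B$ up to a scalar. Only multiples of the identity commute with both matrices, so $Ew=\tau_wI$.

For a hybrid family, single out one vector $x$, and let $w_-$ be the product formed without it. By (A.3), $\operatorname{tr}\{(w-w_-)B^h\}=\Phi(q)$. Here $q$ is a vector of boundedly many forms $T^{-1}x^*Ax$ with $\|A\|\le1$, and $\Phi$ is rational with denominators $\det(W^*QW)$. By (A.4), the identity holds, and $\Phi$ has bounded derivatives, on a ball of fixed radius around $\bar q=E_xq$. Outside this ball the trace is still bounded, since $w-w_-$ has bounded rank and norm. Thus in all cases
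$$
\operatorname{tr}\{(w-w_-)B^h\}=\Phi(\bar q)+\Phi'(\bar q)(q-\bar q)+O(\|q-\bar q\|^2).
$$
We have $E_x\|q-\bar q\|^\gamma\le CT^{-\gamma/2}$, and $\bar q$ does not depend on the law of $x$. So the conditional variance is $O(1/T)$, and replacing $x$ by a Gaussian vector changes the mean by $O(1/T)$. The Efron–Stein inequality and at most $k$ replacements give the first bound.

On the same ball, $u^*(w-w_-)u'$ is a finite sum $\sum_i\Phi_i(q)\,T^{-1}x^*A_ix$, where the $A_i$ are contractions of rank at most one. Each $T^{-1}x^*A_ix$ is $O(1/T)$ in $L^\gamma$. The complement of the ball has probability $O(T^{-\gamma/2})$, and the increment is at most $2$ there. Since $\gamma\le3$, the increment has second moment $O(T^{-\gamma/2})$, and its conditional mean is within $O(T^{-\gamma/2})$ of $T^{-1}\sum_i\Phi_i(\bar q)\operatorname{tr}A_i$. The same two arguments give the second bound. ∎

For Gaussian vectors the lags are almost surely linearly independent, since they are so for $x_i$ equal to the $(m+1)i$-th coordinate vector. Hence $\tau_w=1-|\mathcal I|k/T$ when $w=Q^{\mathcal I}$.

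**Lemma 3.** *With $s=k/T$, the following holds in $L^1$, uniformly in $k\le v$:*
$$
T^{-1}\operatorname{tr}(Q^{\mathcal I}Q^{\mathcal I'})=\frac{(1-|\mathcal I|s)(1-|\mathcal I'|s)}{1-|\mathcal I\cap\mathcal I'|s}+o(c).
$$

*Proof.* Call the left side $\tau_k$. Use primes for objects attached to $\mathcal I'$, and put $Z=W^*QW$. By (A.3), $T(\tau_{k+1}-\tau_k)$ equals
$$
-\operatorname{tr}(Z^{-1}W^*QQ'QW)-\operatorname{tr}(Z'^{-1}W'^*Q'QQ'W')+\operatorname{tr}(Z^{-1}W^*QQ'W'Z'^{-1}W'^*Q'QW).
$$
Lemma 2 and Assumption 2(b) give $T^{-1}x^*B^{-h}wB^{h'}x=1_{\{h=h'\}}T^{-1}\operatorname{tr}w+o_p(1)$. The increment is bounded, so uniformly in $L^1$,
$$
T(\tau_{k+1}-\tau_k)=-\frac{|\mathcal I|\tau_k}{1-|\mathcal I|s}-\frac{|\mathcal I'|\tau_k}{1-|\mathcal I'|s}+\frac{|\mathcal I\cap\mathcal I'|\tau_k^2}{(1-|\mathcal I|s)(1-|\mathcal I'|s)}+o(1).
$$
The stated function solves the corresponding differential equation with initial value one. The discrete Gronwall inequality finishes the proof. ∎

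### A.4 The sum over all canonical correlations

**Lemma 4.** $\sigma^{-1}\{\mathcal S_0+\sum_{i\le r}\log(1-\tilde\lambda_i^2)-\mu-\Delta/T\}\to_dN(0,1)$.

*Proof.* Condition on $F$. Let $\mathcal I_0=\{0\}$, $\mathcal I_1=\{1,\dots,m\}$ and $\mathcal I_2=\{0,\dots,m\}$. Put $m_j=|\mathcal I_j|$ and $(e_0,e_1,e_2)=(1,1,-1)$, so that $\sum_je_jm_j=0$.

Let $Q_{jk}$ project onto the orthogonal complement of $\mathcal D$ and of the columns of $B^h(F,x_1,\dots,x_{k-1})$, $h\in\mathcal I_j$. Define
$$
\theta_{jk}=T^{-1}\operatorname{tr}Q_{jk},\qquad R_{jk}=Q_{jk}/\theta_{jk}-I,\qquad I+\delta_{jk}=W^\top Q_{jk}W/\theta_{jk},
$$
where $W=T^{-1/2}(B^hx_k)_{h\in\mathcal I_j}$. The $\theta_{jk}$ are bounded away from zero, $\operatorname{tr}R_{jk}=0$, and $\|R_{jk}\|_F^2\le Cp$.

The matrix $Q_{jk}$ differs from the corresponding $Q^{\mathcal I_j}$ by a projection of bounded rank. Write $|A|_l^2=\sum_tA_{t,t+l}^2$. For every $l$ and $0<|h|\le m$, Lemma 2 gives
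$$
E|R_{jk}|_l^2\le C\varrho,\qquad E|\operatorname{tr}(Q_{jk}B^h)|^2+E|\operatorname{tr}\{(Q_{jk}B^h)^2\}|^2\le C, \tag{A.5}
$$
where $\varrho=1+pT^{1-\gamma/2}=o(p/\log p)$.

The conditional mean of $\delta_{jk}$ is bounded, and by (A.5) it is $O(1/T)$ in $L^2$. Hence $E\|\delta_{jk}\|^\gamma\le CT^{-\gamma/2}$. With probability tending to one, all $\|\delta_{jk}\|\le1/2$. All ranks are then full, and $T\theta_{jk}=n-m_j(r+k-1)$.

The product $\prod_i(1-\hat\lambda_i^2)$ is the Gram determinant of $(Y_0,Y_1)$ divided by those of $Y_0$ and $Y_1$. We factorize each determinant one series at a time and expand the logarithm. The remainders total $O_p(pT^{-\gamma/2})=o_p(c)$, so
$$
\mathcal S_0+\sum_{i\le r}\log(1-\tilde\lambda_i^2)=\sum_{k=1}^v\sum_{j=0}^2e_j\Big\{m_j\log\theta_{jk}+\operatorname{tr}\delta_{jk}-\tfrac12\operatorname{tr}\delta_{jk}^2\Big\}+o_p(c). \tag{A.6}
$$

For $x=x_k$ and real $A$,
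$$
\operatorname{Var}_x(x^\top Ax)=\operatorname{tr}AA^\top+\operatorname{tr}A^2+\mathcal K(A,A),
$$
where $\mathcal K$ is the bilinear form given by the fourth cumulants. Assumption 2(a) yields
$$
|\mathcal K(A,A')|\le\sum_{l_1,l_2,l_3}\bar\omega(l_1,l_2,l_3)\,|A|_{l_1}|A'|_{l_3-l_2}. \tag{A.7}
$$

*Quadratic terms.* We use the von Bahr–Esseen inequality: martingale differences satisfy $E|\sum\zeta_k|^s\le2\sum E|\zeta_k|^s$ for $1\le s\le2$. With $s=\gamma/2$, it shows that replacing each $\operatorname{tr}\delta_{jk}^2$ by its conditional mean costs $O_p(p^{2/\gamma}/T)=o_p(c)$.

Entry $(h,h')$ of $\delta_{jk}$ corresponds to $A=B^{-h}(I+R_{jk})B^{h'}$. Here $\operatorname{tr}AA^\top=T/\theta_{jk}$. The trace $\operatorname{tr}A^2$ equals $T/\theta_{jk}$ if $h=h'$, and is $O(1)$ in $L^1$ otherwise. By (A.5) and (A.7), $\mathcal K(A,A)=T\omega_{k,|h-h'|}+o(T)$ in $L^1$. Thus, uniformly in $L^1$,
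$$
TE_x\operatorname{tr}\delta_{jk}^2=\frac{m_j(m_j+1)}{\theta_{jk}}+\sum_{h,h'\in\mathcal I_j}\omega_{k,|h-h'|}+o(1).
$$
The cumulants contribute exactly $\Delta/T$ to (A.6). Moreover,
$$
m_j\log\theta-\frac{m_j(m_j+1)}{2T\theta}=\sum_{i=1}^{m_j}\log(\theta-i/T)+O(T^{-2}).
$$
The other terms, apart from the linear ones, therefore sum to
$$
\sum_je_j\sum_{m_jr<i\le m_jp}\log\frac{n-i}{T}+o_p(c)=\mu+o_p(c).
$$

*Linear terms.* We have $\sum_je_j\operatorname{tr}\delta_{jk}=T^{-1}x_k^\top A_kx_k$, where
$$
A_k=(R_{0k}-R_{2k})+\sum_{h=1}^mB^{-h}(R_{1k}-R_{2k})B^h.
$$
These are martingale differences, since $\operatorname{tr}A_k=0$. Each shifted matrix $R$ is attached to an interval. By Lemma 3, the inner product of two of them is $T\{(1-|\mathcal I\cap\mathcal I'|s)^{-1}-1\}+o(p)$ in $L^1$, with $s=k/T$.

The two intervals in the $h$th summand differ only by the point $-h$, and this point lies in no interval of an earlier summand. The cross terms thus cancel, leaving
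$$
\|A_k\|_F^2=T\Big\{\frac{m+1}{1-(m+1)s}-\frac1{1-s}-\frac m{1-ms}\Big\}+o(p).
$$
Also $E|\mathcal K(A_k,A_k)|\le C\varrho=o(p)$. A Riemann sum shows that the conditional variances add up to $\sigma^2+o_p(c^2)$. The $\gamma$th absolute moments add up to $O(p^{1+\gamma/2}T^{-\gamma})=o(\sigma^\gamma)$. The martingale central limit theorem completes the proof. ∎

### A.5 The largest canonical correlations

On $\mathbb C^T\oplus\mathbb C^T$, let $J$ exchange the two components. For a hybrid family, put
$$
\Pi^\perp=Q^{\mathcal I_0}\oplus Q^{\mathcal I_1},\qquad \Pi=I-\Pi^\perp,\qquad H=\Pi J\Pi.
$$
The nonzero eigenvalues of $H$ are plus and minus the canonical correlations between the family and its lags. The Schur complement of $z-J$ with respect to the range of $\Pi$ is
$$
\Gamma(z)=\Pi^\perp\{z-J-J\Pi(z-H)^{-1}\Pi J\}\Pi^\perp=(z-J)-(z-J)\Pi(z-H)^{-1}\Pi(z-J). \tag{A.8}
$$
Let $\lambda_\pm^2=1-(\sqrt a\mp\sqrt b)^2$, so that $\lambda_+^2=\psi(\rho_c)$. For $z=\psi(\rho)^{1/2}$ with $\rho>\rho_c$, define
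$$
g(z)=\Big(a-\frac b\rho\Big)\begin{pmatrix}\{c+(1-c)\rho\}/z&-1\\-1&\{mc+(1-mc)\rho\}/z\end{pmatrix}. \tag{A.9}
$$
Its diagonal entries are positive, and $g_{11}g_{22}=\rho\,g_{12}^2$.

**Lemma 5.** *For the noise series $x_1,\dots,x_v$, we have $\|H\|\le\lambda_++o_p(1)$. For bounded deterministic vectors $u,u'$,*
$$
u^*\Gamma(z)u'=u^*\{g(z)\otimes I_T\}u'+o_p(c), \tag{A.10}
$$
*uniformly for $z$ in compact subsets of $(\lim\lambda_+,\infty)$. If $c_0>0$, the empirical law of the squared canonical correlations converges in probability to the Wachter law $\nu$. Its density is $\{(\lambda_+^2-x)(x-\lambda_-^2)\}^{1/2}/\{2\pi cx(1-x)\}$ on $[\lambda_-^2,\lambda_+^2]$, evaluated at $c=c_0$.*

*Proof.* First let $c_0=0$. Lemma 1 gives $\|H\|=o_p(1)$. For a unit vector $u\in\mathbb C^T$, Lemma 1 and Chebyshev's inequality also give
$$
u^*(I-Q^{\mathcal I_j})u=\{1+o_p(1)\}\,T^{-1}\sum_{k}\sum_{h\in\mathcal I_j}|u^*B^hx_k|^2=m_jc+o_p(c).
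$$
By polarization and the last expression in (A.8), (A.10) holds with diagonal entries $z-cz-mc/z$ and $z-mcz-c/z$, and off-diagonal entry $-1+(m+1)c$. These agree with (A.9) up to $O(c^2)$.

For the rest of the proof let $c_0>0$, and evaluate all constants at $c_0$.

*Step 1: Gaussian families.* Collins and Male (2014) prove the following. Suppose that the normalized traces and the norms of all $*$-polynomials in a family of deterministic matrices converge. Then the same holds almost surely after a Haar unitary matrix is adjoined, and this matrix is free from the family in the limit.

Apply this to $B$ and its spectral projection for $v$ consecutive roots of unity. Since $I-Q^{\{0\}}$ is a uniformly distributed projection of rank $v$, it converges in this strong sense, jointly with $B$, to a projection that is free from a Haar unitary. Conjugates of such a projection by distinct powers of the unitary are free. So the $Q^{\{h\}}$ converge strongly to free projections.

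Two free projections $P,P'$ with traces $c\le c'$ and $c+c'<1$ satisfy
$$
\|PP'\|=\sqrt{c(1-c')}+\sqrt{c'(1-c)}<1.
$$
On the range of $P$, the operator $PP'P$ has the Wachter law, which is $\nu$ when $c'=mc$; see Collins (2005).

Suppose that, for some $j\le m$, $Q^{\{1,\dots,j\}}$ can be approximated in norm, for large $T$, by fixed polynomials in $Q^{\{1\}},\dots,Q^{\{j\}}$. This is trivial for $j=1$. Then it converges strongly, and its limit is free from that of $Q^{\{0\}}$. By the norm formula, the powers of $Q^{\{0\}}Q^{\{1,\dots,j\}}$ converge to $Q^{\{0,\dots,j\}}$ at a geometric rate that is uniform for large $T$. A shift gives the hypothesis for $j+1$. At $j=m$ we obtain $\|H\|\to\lambda_+$ and convergence to $\nu$.

*Step 2: the matrix $g$.* By Lemma 2 and the method of moments, convergence to $\nu$ holds for every sequence of hybrid families of size $v$ or $v-1$.

In the Gaussian case, let $\chi_i$ be the squared canonical correlations. Decompose $\mathbb C^T$ into the principal planes of the two subspaces and their common one-dimensional invariant spaces. Evaluating (A.8) on each piece gives
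$$
-\operatorname{tr}\Gamma_{12}=\operatorname{tr}Q^{\mathcal I_2}+(z^2-1)\sum_i\frac{\chi_i}{z^2-\chi_i},\qquad
z\operatorname{tr}\Gamma_{jj}+\operatorname{tr}\Gamma_{12}=(z^2-1)\operatorname{tr}Q^{\mathcal I_{j-1}}.
$$
In terms of $y=\psi(\rho)$, the Stieltjes transform of $\nu$ takes the form
$$
c(y-1)\int\frac{x}{y-x}\,\nu(dx)=b(1-1/\rho).
$$
Hence the normalized block traces of $\Gamma$ converge to (A.9), continued analytically off $[-\lambda_+,\lambda_+]$.

For $|z|>1$, expand $(z-H)^{-1}$ in a Neumann series and apply Lemma 2 to each term. For all hybrid families this gives (A.10) at such $z$, and also
$$
T^{-1}\operatorname{tr}\{\Gamma_{ij}(z)B^h\}\to_p g_{ij}(z)1_{\{h=0\}},\qquad |h|\le m. \tag{A.11}
$$

*Step 3: no outliers.* Following Haagerup and Thorbjørnsen (2005), we count outliers with a smooth function. Take a smooth $\phi\ge0$ with compact support in $(\lambda_++\epsilon,2)$ that equals one on $[\lambda_++2\epsilon,1]$. Put $\mathcal N=\operatorname{tr}\phi(H)$.

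Let $\tilde\phi$ be an almost analytic extension, symmetric under conjugation and supported in $\operatorname{supp}\phi\times[-1,1]$, with $|\bar\partial\tilde\phi|\le C_q|\operatorname{Im}z|^q$ for every $q$. The Helffer–Sjöstrand functional $\mathcal Lf=-\pi^{-1}\int f\,\bar\partial\tilde\phi\,d^2z$ sends $(z-x)^{-1}$ to $\phi(x)$. It annihilates functions that are analytic near $\operatorname{supp}\tilde\phi$, and it absorbs any fixed power of $|\operatorname{Im}z|^{-1}$.

Remove one vector $x$ from a hybrid family of size $v$. In this step $H$, $\Pi$, $\Gamma$ and $\mathcal N_-$ refer to the remaining vectors. Let $W$ have columns $T^{-1/2}(x,0)$ and $T^{-1/2}(0,B^hx)$, $1\le h\le m$. Put $Z(z)=W^*\Gamma(z)W$ and $\bar Z=E_xZ$. The event
$$
\mathcal G=\{\|W^*\Pi^\perp W-E_xW^*\Pi^\perp W\|\le\epsilon_0/2\}
$$
has conditional probability $1-O(T^{-\gamma/2})$.

On $\mathcal G$, $\det Z(z)$ is a constant multiple of the ratio of the characteristic polynomials of the compressions of $J$ with and without $x$. Therefore
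$$
\mathcal N-\mathcal N_-=\mathcal L\operatorname{tr}(Z^{-1}\partial_zZ).
$$
By (A.8), $\operatorname{Im}\Gamma(z)/\operatorname{Im}z\succeq\Pi^\perp$. So on $\mathcal G$, by (A.4), every matrix on the segment from $\bar Z$ to $Z$ has an inverse of norm at most $C/|\operatorname{Im}z|$.

Expand the trace in $(Z,\partial_zZ)$ about its conditional mean, and let $\Theta_i$ be the term of degree $i$. Then
$$
\mathcal N-\mathcal N_-=\mathcal L\Theta_0+\mathcal L\Theta_1+\mathcal L\Theta_2+\mathcal R,\qquad E_x|\mathcal R|\le CT^{-\gamma/2}. \tag{A.12}
$$
On $\mathcal G$, this holds because the deviation is at most $C|\operatorname{Im}z|^{-2}$, so the cubic remainder is at most $C|\operatorname{Im}z|^{-C}$ times the $\gamma$th power of the deviation. Off $\mathcal G$, the left side is bounded by interlacing and $\mathcal L\Theta_0$ is bounded. For $i=1,2$, $\mathcal L\Theta_i$ is $O(T^{-i/2})$ in $L^{\gamma/i}$, and Hölder's inequality gives the stated bound.

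We next improve the bounds on the two middle terms to
$$
E|\mathcal L\Theta_1|^2+E|\mathcal L\Theta_2|=o(1/T). \tag{A.13}
$$
Let $n_+$ be the number of eigenvalues of $H$ above $\lambda_++\epsilon$. By Step 2, $En_+=o(T)$. Delete their terms from $(z-H)^{-1}$ in the first expression of (A.8), and mark the resulting objects with a superscript $\circ$. The lower bound on the imaginary part is preserved. The difference $\Gamma-\Gamma^\circ$ and its derivative have rank at most $n_+$ and norm at most $C|\operatorname{Im}z|^{-2}$. Assumption 2(b) therefore gives
$$
E_x|\mathcal L(\Theta_1-\Theta_1^\circ)|^2+E_x|\mathcal L(\Theta_2-\Theta_2^\circ)|\le CT^{-1}(n_+/T)^{1/2}.
$$

The function $\bar Z^\circ$ is analytic and locally uniformly bounded off $[-1,\lambda_++\epsilon]$. By (A.11) and Vitali's theorem, it converges there to $\operatorname{diag}(g_{11},g_{22}I_m)$, locally uniformly in probability. With probability tending to one it is thus invertible on $\operatorname{supp}\phi$, and it is always invertible off the real axis. On this event, which does not involve $x$, the $\Theta_i^\circ$ are analytic near $\operatorname{supp}\tilde\phi$, and so $\mathcal L\Theta_i^\circ=0$. On its complement we use the conditional bounds $O(1/T)$. This proves (A.13). The estimate is uniform because the sequence of hybrid families was arbitrary.

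Now $E_x\mathcal L\Theta_1=0$, and $\mathcal N_-+\mathcal L\Theta_0$ does not depend on $x$ or on its law. By (A.12) and (A.13), each replacement changes $Ee^{is\mathcal N}$ by $o(1/T)$. For the Gaussian family $\mathcal N\to0$ by Step 1. Hence $\mathcal N\to_p0$ for the noise series, and $\|H\|\le\lambda_++o_p(1)$. Vitali's theorem now extends (A.10) from $|z|>1$ to the stated range. ∎

**Lemma 6.** *For $i\le r$, $\hat\lambda_i^2=\psi(\tilde\lambda_i^2)+o_p(c)$.*

*Proof.* Condition on $F$, and put $d=\dim\mathcal D$. The canonical correlations between $\mathcal D+\mathcal M(\Xi)$ and $\mathcal D+\mathcal M(B\Xi,\dots,B^m\Xi)$ are $d$ ones followed by the $\hat\lambda_i$. The number of them exceeding $z$ is the negative index of the form $z-J$ on the direct sum of these two spaces.

Let $K$ have columns $(u,0)$ and $(0,u')$, where $u$ and $u'$ run through principal orthonormal bases of $\mathcal D+\mathcal M(F)$ and $\mathcal D+\mathcal M(BF,\dots,B^mF)$. For $z>\|H\|$, the negative index equals that of the Schur complement $K^\top\Gamma(z)K$. By Lemma 5, this matrix is within $o_p(c)$ of a direct sum of positive scalars $g_{22}$ and blocks
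$$
\begin{pmatrix}g_{11}&sg_{12}\\ sg_{12}&g_{22}\end{pmatrix},\qquad s=1\ (d\text{ times}),\ \tilde\lambda_1,\dots,\tilde\lambda_r.
$$
At $z^2=\psi(\rho)$, such a block has positive trace and determinant $g_{12}^2(\rho-s^2)$.

Fix a small $\epsilon>0$. At $\rho=\max(\tilde\lambda_i^2,\rho_c)+\epsilon c$, all but at most $d+i-1$ eigenvalues of the direct sum exceed $\epsilon c/C$. So $\hat\lambda_i^2\le\psi(\rho)$ with probability tending to one.

If $\lambda_i^2>\rho_{c_0}$, take $\rho=\tilde\lambda_i^2-\epsilon c$. At least $d+i$ eigenvalues are then below $-\epsilon c/C$, which gives the matching lower bound. Otherwise $c_0>0$. In that case $\hat\lambda_i\ge\lambda_+-o_p(1)$ by interlacing, since $\nu$ has mass in every neighborhood of $\lambda_+^2$. ∎

### A.6 Proofs of Theorem 2, Corollary 1 and Theorem 3

*Proof of Theorem 2.* By Lemma 6,
$$
\mathcal S_r=\mathcal S_0+\sum_{i\le r}\log(1-\tilde\lambda_i^2)+\sum_{i\le r}\beta(\tilde\lambda_i^2)+o_p(c).
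$$
We have $\beta(\tilde\lambda_i^2)-\beta(\lambda_i^2)=o_p(c)$. For $c_0>0$ this follows from continuity. For $c_0=0$ it follows from
$$
\beta(\rho)=-(m+1)c+O(c^2), \tag{A.14}
$$
which holds uniformly for $\rho$ bounded away from zero. Lemma 4 completes the proof. ∎

*Proof of Corollary 1.* If $p^2=O(T)$, expanding (2.2) gives
$$
(T-m+1)\mu=mp^2+\frac{m(m+1)p^3}{2T}+o(p),\qquad T\sigma\sim\sqrt{2m}\,p.
$$
Since $v(mp-r)=mp^2-r(m+1)p+r^2$, the first claim follows from Theorem 2 and (A.14). In general, $\mu\ge mp^2/n+m^2p^3/(2n^2)$ and $\mathcal S_r=\mu+O_p(c)$. Hence $C_T\ge p^2/(CT)-O_p(1)$, which gives the second claim. ∎

*Proof of Theorem 3.* Lemma 6 gives $\hat\rho_i=\rho_i+o_p(1)$. As in the proof of Theorem 2, $\beta(\hat\rho_i)=\beta(\rho_i)+o_p(c)$. Since $\psi(\rho_i)=\psi(\lambda_i^2)$, parts (ii) and (iii) follow from part (i), Theorem 2 and Lemma 6.

To prove (i), we use the notation of Lemma 4. Put $Q_k=Q_{0k}$, $\theta_k=\theta_{0k}$, $\delta_k=\delta_{0k}$ and $n_k=\operatorname{tr}Q_k$. Define
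$$
V_k=\frac n{n_k}Q_k-Q_{\mathcal D},\qquad D_k=V_{k+1}-V_k,\qquad \Upsilon_k=Q_kx_kx_k^\top Q_k-(1+\delta_k)Q_k.
$$
Then $V=V_{v+1}$ with probability tending to one. By (A.3),
$$
(1+\delta_k)D_k=-\alpha_k\Upsilon_k,\qquad \alpha_k=\frac n{n_k(n_k-1)}=\frac{1+o(1)}{T\theta_k^2}. \tag{A.15}
$$
The $\Upsilon_k$ are martingale differences. They satisfy $E_x|\langle A,\Upsilon_k\rangle|^\gamma\le C\|A\|_F^\gamma$ for any $A$ determined by $F$ and the earlier series. Also $E\sum_k\delta_k^2\le C$ and $\max_k|\delta_k|=O_p(T^{1/\gamma-1/2})$.

*Step 1: entries of $Q_k$.* By (A.15),
$$
V_k=V_1-\sum_{i<k}\alpha_i\Upsilon_i-\sum_{i<k}\delta_iD_i.
$$
By Burkholder's inequality, each entry of the first sum is $O(T^{-1/2})$ in $L^\gamma$. Since $\langle Q_i/n_i,Q_k/n_k\rangle=1/n_i$ for $i\le k$, the $D_i$ are mutually orthogonal and have bounded Frobenius norm. The second sum therefore has bounded expected squared Frobenius norm.

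The matrices $V_1$ and $Q_k-\theta_kI-(n_k/n)V_k$ also have bounded Frobenius norm. Since the entries of $Q_k-\theta_kI$ are at most one in absolute value, it follows that
$$
E\sum_{s,t}(Q_k-\theta_kI)_{st}^4\le CT^{2-\gamma/2}. \tag{A.16}
$$

*Step 2: decomposition.* Let $\mathcal BA$ retain the cyclic diagonals $|l|\le\log p$ of $A$. Put $q(A)=\sum_{h=1}^m\langle\mathcal BA,B^{-h}AB^h\rangle$, so that $\widehat\Delta=Tq(V)$. Then
$$
q(V_{v+1})=q(V_1)+\sum_k\langle A_k,D_k\rangle+\sum_kq(D_k),
$$
where $A_k$ is a linear function of $V_k$ with $\|A_k\|_F\le2m\|\mathcal BV_k\|_F$.

We have $V_1=rQ_1/(n-r)-P$, where $P$ projects onto $\mathcal M(Q_{\mathcal D}F)$. Moreover,
$$
|P|_l^2\le\sum_tP_{tt}^2\le O_p(T^{-2})\Big(\sum_t\|f_t\|^4+\|P_{\mathcal D}F\|_F^4\Big)=O_p(1/T).
$$
Hence $q(V_1)=O_p(T^{-1}\log p)=o_p(c)$.

Since $\|V_k-(n/T)R_{0k}\|_F\le C$, (A.5) gives $E\|A_k\|_F^2\le C\varrho\log p=o(p)$. Thus $E\sum_k\alpha_k^2\langle A_k,\Upsilon_k\rangle^2=o(c^2)$, and the martingale $\sum_k\alpha_k\langle A_k,\Upsilon_k\rangle$ is $o_p(c)$. By Cauchy–Schwarz, inserting the factors $(1+\delta_k)^{-1}$ changes it by $o_p(c)$. So $\sum_k\langle A_k,D_k\rangle=o_p(c)$.

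*Step 3: the main term.* The variable $q(\Upsilon_k)$ is $O(T\log p)$ in $L^{\gamma/2}$. The bound on $\max_k|\delta_k|$ therefore lets us drop the factors $(1+\delta_k)^{-2}$ from $\sum_kq(D_k)$. Put $z=Q_kx_k$. Replacing $\Upsilon_k$ by $zz^\top-Q_k$ changes $q$ by $O(\sqrt T\log p)$ in $L^1$. Passing to conditional means costs $O_p(p^{2/\gamma}T^{-1}\log p)$, by the von Bahr–Esseen inequality. We obtain
$$
\sum_kq(D_k)=\sum_k\alpha_k^2\sum_{h=1}^m\sum_{|l|\le\log p}\sum_t\operatorname{Cov}_x(z_tz_{t+l},z_{t+h}z_{t+h+l})+o_p(c).
$$
With $Q=Q_k$, the covariance equals
$$
Q_{t,t+h}Q_{t+l,t+l+h}+Q_{t,t+h+l}Q_{t+l,t+h}+\operatorname{cum}_x(z_t,z_{t+l},z_{t+h},z_{t+h+l}).
$$
Since $h\ne0$, each of the two products contains an off-diagonal entry of $Q$. Assumption 2(a) and Hölder's inequality give
$$
|\operatorname{cum}(u_1^\top x_k,\dots,u_4^\top x_k)|\le C\prod_{i=1}^4\|u_i\|_{\ell^4}.
$$
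For fixed $(h,l)$, replacing $Q$ by $\theta_kI$ in all three terms thus changes the sum over $t$ by at most $C\sum_t\|(Q-\theta_kI)_{t\cdot}\|_{\ell^4}$. By (A.16), this bound has expectation $O(T^{1-(\gamma-2)/8})=o(T/\log p)$.

After the replacement, the sum over $(l,t)$ is $T\theta_k^4\omega_{kh}+o(T)$, uniformly in $k$. By (A.15), $\sum_kq(D_k)=\Delta/T+o_p(c)$. This proves (i). ∎

## References

Bao, Z., Hu, J., Pan, G. and Zhou, W. (2019). Canonical correlation coefficients of high-dimensional Gaussian vectors: finite rank case. *Annals of Statistics* 47.

Box, G. E. P. and Tiao, G. C. (1977). A canonical analysis of multiple time series. *Biometrika* 64.

Bykhovskaya, A. and Gorin, V. (2022). Cointegration in large VARs. *Annals of Statistics* 50.

Chang, J., He, J., Li, W. and Lin, C. (2026). An adaptive $L_2$-type test for high-dimensional white noise. arXiv:2609.33418.

Collins, B. (2005). Product of random projections, Jacobi ensembles and universality problems arising from free probability. *Probability Theory and Related Fields* 133.

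Collins, B. and Male, C. (2014). The strong asymptotic freeness of Haar and deterministic matrices. *Annales Scientifiques de l'École Normale Supérieure* 47.

Dörnemann, N. (2023). Likelihood ratio tests under model misspecification in high dimensions. *Journal of Multivariate Analysis* 193.

Gao, Z. and Tsay, R. S. (2019). A structural-factor approach to modeling high-dimensional time series and space-time data. *Journal of Time Series Analysis* 40. arXiv:1808.06518.

Haagerup, U. and Thorbjørnsen, S. (2005). A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group. *Annals of Mathematics* 162.

Jia, L., Hu, S. and Gao, Z. (2026). Structural change detection in high-dimensional transformed factor models via canonical correlation analysis. arXiv:2606.01553.

Jiang, D., Bai, Z. and Zheng, S. (2013). Testing the independence of sets of large-dimensional variables. *Science China Mathematics* 56.

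Lam, C. and Yao, Q. (2012). Factor modeling for high-dimensional time series: inference for the number of factors. *Annals of Statistics* 40.

Lawley, D. N. (1959). Tests of significance in canonical analysis. *Biometrika* 46.

Li, Z., Lam, C., Yao, J. and Yao, Q. (2019). On testing for high-dimensional white noise. *Annals of Statistics* 47.

Li, Z., Wang, Q. and Yao, J. (2017). Identifying the number of factors from singular values of a large sample auto-covariance matrix. *Annals of Statistics* 45.

Mathias, R. (1997). A bound for the matrix square root with application to eigenvector perturbation. *SIAM Journal on Matrix Analysis and Applications* 18.

Romano, J. P. and Thombs, L. A. (1996). Inference for autocorrelations under weak assumptions. *Journal of the American Statistical Association* 91.

Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. *Annals of Probability* 41.

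Tiao, G. C. and Tsay, R. S. (1989). Model specification in multivariate time series. *Journal of the Royal Statistical Society, Series B* 51.

Tieplova, D. and Loubaton, P. (2021). On the largest singular values of certain large random matrices with application to the estimation of the minimal dimension of the state-space representations of high-dimensional time series. arXiv:2110.11627.

Wachter, K. W. (1980). The limiting empirical measure of multiple discriminant ratios. *Annals of Statistics* 8.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory of Probability and Its Applications* 5.
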